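# Jordan-algebraic rank estimates: recession cones, non-simple algebras and invariant convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $r\ge 1$. By a theorem of Barvinok and Faybusovich, a nonempty bounded affine section of the cone of squares in a simple Euclidean Jordan algebra of rank at least $r+2$ has a point of rank at most $r$, provided its codimension does not exceed the dimension of a face of rank $r+1$. We drop boundedness and find all pairs (rank, dimension) of the recession cone for which this conclusion can fail. For bounded sections it follows that the low-rank point can be chosen outside any given proper face, except for faces of explicitly listed ranks and dimensions. We also extend the estimate for bounded sections, with an explicit class of exceptions, to convex sets invariant under isotropy representations of symmetric spaces. For every non-simple algebra we determine the codimensions in which it holds. Applications to convexity of quadratic mappings are given.

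## 1 Introduction

Let $V$ be a simple Euclidean Jordan algebra of rank $n$ and degree $d$, and let $\bar\Omega$ be its cone of squares. A face of rank $t$ has dimension $\varphi_d(t)=t+dt(t-1)/2$. A dimension count shows that a nonempty section $S=\bar\Omega\cap\mathcal A$ by an affine subspace of codimension less than $\varphi_d(r+1)$ has a point of rank at most $r$ [B1, Pat, F]. The main theorem of Faybusovich [F] admits codimension equal to $\varphi_d(r+1)$ when $S$ is bounded and $1\le r\le n-2$. For matrices this is Barvinok's theorem [B2], whose dual forms are due to Bohnenblust and to Friedland and Loewy [FL]. Later work includes a constructive approach [AHZ] and a refinement of the dimension count for problems that are not strictly feasible [IW]. We improve the theorem of [F] in three ways.

First, we allow $S$ to be unbounded. Let $n-j$ be the largest rank in its recession cone $R$. Theorem 2 shows that, for $r\ge1$ and codimension at most $\varphi_d(r+1)$, a point of rank at most $r$ exists unless

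$$j\le r+1\quad\text{and}\quad \dim R=\varphi_d(n-j)-\varphi_d(r+1-j).$$

For $n\ge r+2$ each of these pairs $(j,\dim R)$ has a counterexample. For $j=r+1$ we find all counterexamples. The theorem of [F] is the case $j=n$. Theorem 2 also gives a stronger conclusion under the original hypotheses (Corollary 1).

Second, we replace $\bar\Omega$ by any closed convex set $C$ invariant under the automorphisms of $V$. Every nonempty bounded section of codimension $m$, where $2\le m\le\dim V-2$, meets a face of $C$ of dimension less than $m$. This is a case of Theorem 3, which concerns general isotropy representations. The closest earlier results treat generalized numerical ranges and linear images of orbits [AT, Poon, LT, CDRS]. In particular, Poon's theorem for Hermitian matrices contains both Bohnenblust's theorem and that of [AT].

Third, we drop simplicity. For every Euclidean Jordan algebra, Theorem 4 lists the codimensions $m$ in which all nonempty bounded sections of $\bar\Omega$ meet a face of dimension less than $m$.

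Section 2 fixes notation and states the results we quote. Section 3 concerns faces. The three theorems are proved in Section 4. Section 5 gives applications, and Section 6 derives convexity theorems for quadratic mappings that need no positive definite linear combination.

## 2 Jordan-algebraic concepts

Our notation is that of [FK] and [F]. The algebra $V$ is simple unless stated otherwise.

- $e$ is the unit, $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and $\Omega$ is the interior of the self-dual cone $\bar\Omega$.
- $L(x)$ is multiplication by $x$, and $P(x)=2L(x)^2-L(x^2)$.
- $V(1,f)$, $V(\frac12,f)$, $V(0,f)$ are the Peirce spaces of an idempotent $f$.
- The *support* $s(x)$ of $x\in\bar\Omega$ is the sum of its spectral idempotents with nonzero eigenvalues. The support of a convex subset of $\bar\Omega$ is the common support of its relative interior points. It is $0$ for the empty set.
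- $\Omega_q$ is the set of elements of rank $q$ in $\bar\Omega$.
- $G$ is the identity component of the linear automorphism group of $\Omega$. It is closed under adjoints.

We use the following facts from [FK, Chapters III, IV and VI] and [F, Sections 2 and 3].

**(J1)** For $f\ne0$, the algebra $V(1,f)$ is simple of dimension $\varphi_d(\operatorname{rank}f)$, and its elements have the same rank in it as in $V$. The nonempty faces of $\bar\Omega$ are the cones $\bar\Omega\cap V(1,f)$, and $x$ is relatively interior to the one with $f=s(x)$. For $z\in\bar\Omega$,
$$\bar\Omega\cap z^\perp=\bar\Omega\cap V(0,s(z)).$$
The operator $P(f)$ is the orthogonal projection onto $V(1,f)$. It maps $\Omega$ onto the interior of the cone of $V(1,f)$.

**(J2)** Each $\Omega_q$ is an orbit of $G$ and a submanifold of $V$. Its tangent space at $z$ is $V(0,s(z))^\perp$. Indeed, the tangent space contains $L(V)z=V(0,s(z))^\perp$. It is also orthogonal to every $x\in\bar\Omega\cap z^\perp$, because $z$ minimizes $\langle x,\cdot\rangle$ on $\Omega_q$. Thus $\dim\Omega_q=\varphi_d(n)-\varphi_d(n-q)$.

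**(J3)** For an idempotent $g$ and $t>0$, the self-adjoint operator $P(g+t(e-g))$ belongs to $G$ and fixes $V(1,g)$ pointwise. It tends to $P(g)$ as $t\to0$. In particular, $P(g)$ does not increase rank on $\bar\Omega$.

**(J4)** For $w\in V(\frac12,f)$, the Frobenius transformation $\tau(w)\in G$ depends continuously on $w$ and fixes $V(0,f)$ pointwise, and $\tau(0)$ is the identity. If $x=x_1+x_{1/2}+x_0$ is the Peirce decomposition with respect to $f$, then
$$\tau(w)x\in x_1+(x_{1/2}+2x_1\circ w)+V(0,f).$$
If $x_1$ is invertible in $V(1,f)$, then $L(x_1)$ is invertible on $V(\frac12,f)$. In that case $\tau(w)x\in x_1+V(0,f)$ for a suitable $w$.

The result to be improved is the following.

**Theorem 1** ([F, Theorem 4]) *Let $r\ge1$ and $\operatorname{rank}V\ge r+2$. If $\operatorname{codim}\mathcal A\le\varphi_d(r+1)$ and $\bar\Omega\cap\mathcal A$ is nonempty and bounded, then it contains a point of rank at most $r$.*

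Theorem 3 uses a wider setting, for which we refer to [Kn, Chapters VI and VII]. Let $\mathfrak k\oplus V$ be a Cartan decomposition of a real reductive Lie algebra. Fix an invariant form $\langle\,,\rangle$ that is positive definite on $V$, negative definite on $\mathfrak k$, and makes them orthogonal. The operators $\exp(\operatorname{ad}\xi)$, $\xi\in\mathfrak k$, generate a compact connected group $K$ of isometries of $V$. We call this action an *isotropy representation*.

Let $\mathfrak a\subset V$ be a maximal abelian subspace, $\Sigma\subset\mathfrak a$ the restricted roots, and $W$ the Weyl group. Every orbit meets $\mathfrak a$, and there are orthogonal decompositions
$$V=\mathfrak a\oplus\bigoplus_{\alpha\in\Sigma^+}V_\alpha=V_0\oplus V_1\oplus\dots\oplus V_p .$$
Here $V_0$ is the space of $K$-fixed vectors. The invariant subspace $V_i$, $i\ge1$, is spanned by the roots $\alpha$ in the $i$-th irreducible component of $\Sigma$ and by their spaces $V_\alpha$.

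For a subspace $\mathfrak u\subset\mathfrak a$, let $K_{\mathfrak u}$ be the identity component of its pointwise stabilizer. This group acts on the centralizer of $\mathfrak u$ in $V$ by an isotropy representation with roots $\Sigma\cap\mathfrak u^\perp$. For $u\in\mathfrak a$ we have:

**(L1)** The tangent space of $Ku$ at $u$ is the sum of the $V_\alpha$ with $\langle\alpha,u\rangle\neq0$.

**(L2)** The orthogonal projection of $Ku$ to $\mathfrak a$ is the convex hull of $Wu$ [Ko].

**(L3)** The sum of the mod 2 Betti numbers of $Ku$ equals the cardinality of $Wu$ [BS, DKV].

Every Euclidean Jordan algebra is an example, with Lie algebra $\operatorname{Der}(V)\oplus L(V)$. There $K$ is the identity component of the automorphism group of the algebra. The space $V_0$ is spanned by the units of the simple ideals, and the other $V_i$ are the traceless parts of the simple ideals of rank at least two.

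## 3 Facial structure of invariant convex sets

We write $A$ for the direction space of $\mathcal A$, and $T_{\mathcal F}$ for that of the affine hull of a face $\mathcal F$. Part (a) below is the dimension count of [B1, Pat].

**Proposition 1** *Let $C\subset V$ be closed and convex, and let $\operatorname{codim}\mathcal A=m$. Suppose that $S=C\cap\mathcal A$ is nonempty, contains no line, and meets no face of $C$ of dimension less than $m$.*

*(a) Every extreme point of $S$ lies in a face of $C$ of dimension $m$.*

*(b) If a face $\mathcal F$ of dimension $m$ meets $\mathcal A$, then $A\oplus T_{\mathcal F}=V$, and the unique point of $\mathcal A\cap\operatorname{Aff}(\mathcal F)$ lies in $\operatorname{ri}\mathcal F$. Moreover, $\gamma\mathcal F$ meets $\mathcal A$ for all linear maps $\gamma$ close to the identity.*

**Proof** If $x\in\operatorname{ri}\mathcal F$ is extreme in $S$, then $A\cap T_{\mathcal F}=0$. Hence $\dim\mathcal F\le m$, which proves (a).

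In (b), the relative boundary of $\mathcal F$ is a union of smaller faces, so it misses $\mathcal A$. Let $y\in\mathcal F\cap\mathcal A$. If $0\ne v\in A\cap T_{\mathcal F}$, the line $y+\mathbf Rv$ is not contained in $S$ and must cross that boundary, which is impossible. Thus $A\oplus T_{\mathcal F}=V$. For $\gamma$ near the identity, $\gamma^{-1}\mathcal A$ meets $\operatorname{Aff}(\mathcal F)$ in a point near $y$, hence in $\mathcal F$. $\diamond$

In an isotropy representation, put
$$T(\mathfrak u)=\{y\in V:[y,\mathfrak u]=0,\ y\perp\mathfrak u\}$$
for an abelian subspace $\mathfrak u\subset V$. If we choose $\mathfrak a\supset\mathfrak u$ and set $\mathfrak t=\mathfrak a\cap\mathfrak u^\perp$, then
$$T(\mathfrak u)=\mathfrak t\oplus\bigoplus_{\alpha\in\Sigma^+\cap\mathfrak t}V_\alpha. \tag{1}$$
The next statement is a version of the description of faces by Biliotti, Ghigi and Heinzner [BGH]. We include a proof because our sets need not be compact.

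**Proposition 2** *If $\mathcal F$ is a nonempty face of a closed convex $K$-invariant set $C$, then $T_{\mathcal F}=T(\mathfrak u)$ for some abelian subspace $\mathfrak u$.*

**Proof** Fix $x\in\operatorname{ri}\mathcal F$. Consider the abelian subspaces $\mathfrak u$ commuting with $x$ for which $\mathcal G=C\cap(x+T(\mathfrak u))$ is a face of $C$. The zero subspace is one of them. Choose a maximal one. If $x$ is interior to $\mathcal G$ in $x+T(\mathfrak u)$, then $\mathcal G=\mathcal F$ and we are done.

Otherwise $x$ maximizes $\langle u,\cdot\rangle$ on $\mathcal G$ for some nonzero $u\in T(\mathfrak u)$. Let $y$ be any maximizer. The element $\xi=[y,u]\in\mathfrak k$ commutes with $\mathfrak u$, and $\mathcal G$ is $K_{\mathfrak u}$-invariant. Differentiating along $\exp(t\operatorname{ad}\xi)y$ gives
$$0=\langle[\xi,y],u\rangle=\langle\xi,\xi\rangle .$$
Thus all maximizers commute with $u$. The face they form is therefore $C\cap(x+T(\mathfrak u+\mathbf Ru))$, contrary to maximality. $\diamond$

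## 4 Rank estimates

**Theorem 2** *Let $V$ be a simple Euclidean Jordan algebra of rank $n$ and degree $d$, and let $r\ge1$. Suppose that $\operatorname{codim}\mathcal A\le\varphi_d(r+1)$ and that $S=\bar\Omega\cap\mathcal A$ is nonempty. Let $g$ be the support of the recession cone $R=\bar\Omega\cap A$, and put $f=e-g$ and $j=\operatorname{rank}f$. Then $S$ contains a point of rank at most $r$, unless all of the following hold:*

*(a) $j\le r+1$;*

*(b) $\dim R=\varphi_d(n-j)-\varphi_d(r+1-j)$;*

*(c) $P(f)$ is constant on $\mathcal A$.*

*If $j=r+1$, then $S$ has no point of rank at most $r$ if and only if*
$$\mathcal A=\{x\in V:P(f)x=a\} \tag{2}$$
*for some $a$ interior to the cone of $V(1,f)$.*

**Proof** A subspace (2) contains no point of $\bar\Omega$ of rank at most $r$, by (J3). From now on, assume that $S$ has no such point.

Every face meeting $S$ then has dimension at least $\varphi_d(r+1)$, so Proposition 1 applies. Since $S$ has an extreme point, $\operatorname{codim}\mathcal A=\varphi_d(r+1)$. Put $q=n-r-1\ge0$. If $q=0$, then $\mathcal A$ is a point of $\Omega$, $f=e$, and all assertions hold. Let $q\ge1$, and define
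$$D=\{y\in V:\langle y,v\rangle>0\text{ for all }v\in R\setminus\{0\}\},\qquad Z=\{z\in\Omega_q: S\cap z^\perp\ne\emptyset\}.$$
By Proposition 1(b),
$$A\oplus V(0,s(z))=V\qquad\text{for all } z\in Z. \tag{3}$$
We shall find in $Z$ a compact contractible manifold whose dimension is the difference between the two sides of (b).

**(i)** *An element $z\in\bar\Omega$ belongs to $Z$ if and only if $z\in D$ and $S\cap z^\perp\ne\emptyset$.*

If $z\in Z$, then (3) gives $R\cap z^\perp=0$, so $z\in D$. Conversely, let $z\in D$ and $S\cap z^\perp\neq\emptyset$. Then $S\cap z^\perp$ is a bounded section of the cone of $V(0,s(z))$, of codimension at most $\varphi_d(r+1)$. This algebra has rank at least $r+1$, because it contains a point of $S$. By Theorem 1 its rank is at most $r+1$. Hence $\operatorname{rank}z=q$.

**(ii)** *The set $Z$ is open in $\Omega_q$ and closed in $D$.*

For $\gamma\in G$ we have $\bar\Omega\cap(\gamma z)^\perp=(\gamma^*)^{-1}(\bar\Omega\cap z^\perp)$. Openness therefore follows from (J2) and Proposition 1(b).

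Let $z_i\in Z$ tend to $z\in D$, and choose $x_i\in S\cap z_i^\perp$. If the $x_i$ were unbounded, a subsequence of $x_i/\|x_i\|$ would converge to a nonzero element of $R\cap z^\perp$, contrary to $z\in D$. So the $x_i$ have a limit point in $S\cap z^\perp$, and $z\in Z$ by (i).

We use (ii) in the following form. If $z_t$, $0\le t\le1$, is a path in $D$ with $z_1\in Z$ and $z_t\in\Omega_q$ for $t>0$, then $z_0\in Z$.

**(iii)** *The orthogonal projection $\sigma:V\to A$ restricts to a homeomorphism of $Z$ onto $D\cap A$.*

We first show that $\mathcal A$ meets $\Omega$. Otherwise, separation gives a nonzero $z\in\bar\Omega\cap A^\perp$ orthogonal to $S$. By Proposition 1, $S$ contains a relative interior point of a face $\mathcal F$ with $A+T_{\mathcal F}=V$. Then $z\perp T_{\mathcal F}$, so $z=0$, a contradiction.

Since $R\subset A$, we have $\sigma(Z)\subset D\cap A$. Let $y\in D\cap A$. The function $\langle y,\cdot\rangle$ has compact sublevel sets on $S$, so it has a minimizer $x$. Since $\mathcal A$ meets $\Omega$, the optimality conditions [R, Corollary 23.8.1] give $z\in\bar\Omega\cap x^\perp$ with $z-y\in A^\perp$. Then $z\in D$, so $z\in Z$ by (i). This proves surjectivity.

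Suppose that $z_1,z_2\in Z$ and $z_1-z_2\in A^\perp$. The functions $\langle z_i,\cdot\rangle$ differ by a constant on $S$, and both have minimum zero. Hence they coincide on $S$. In particular, $z_2$ is orthogonal to the point of $S\cap z_1^\perp$, which is interior to the cone of $V(0,s(z_1))$. Thus both $z_i$ are orthogonal to $V(0,s(z_1))$, and (3) gives $z_1=z_2$.

Finally, (3) and (J2) show that every tangent space of $Z$ is complementary to $A^\perp$. Thus $\sigma|_Z$ is a local diffeomorphism, and (iii) follows.

**(iv)** *We have $P(g)Z\subset Z$, and (a) holds.*

For $z\in Z$, put $z_t=P(g+tf)z$. By (J3), $\langle z_t,v\rangle=\langle z,v\rangle$ for $v\in R$, so the path lies in $D$. It lies in $\Omega_q$ for $t>0$. By (ii), $P(g)z\in Z$. The set $Z$ is nonempty by (iii), since $\sigma(e)\in D$. Hence $n-j=\operatorname{rank}g\ge q$, which is (a).

**(v)** *Proof of (b).*

Put $V'=V(1,g)$ and $A'=A\cap V'$. The cone $R$ contains an interior point $v_0$ of the cone of $V'$. Hence $R$ spans $A'$. Define
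$$Y=\{z\in Z:z-e\perp A'\},\qquad Y'=Y\cap V'.$$
The affine space $\{z\in V:z-e\perp A'\}$ is contained in $D$. So, by (iii), $Y$ is homeomorphic to the nonempty affine space $\{y\in A:y-e\perp A'\}$. By (iv), $P(g)$ retracts $Y$ onto $Y'$. Thus $Y'$ is nonempty and contractible.

By (ii), $Y'$ is closed in $V$. It is bounded, because its elements lie in the cone of $V'$ and satisfy $\langle z,v_0\rangle=\operatorname{tr}v_0$. Thus $Y'$ is compact.

The set $Z\cap V'$ is open in the manifold $\Omega_q\cap V'$, whose dimension is $\varphi_d(n-j)-\varphi_d(r+1-j)$. A vector of $A'$ orthogonal to the tangent space at $z\in Z\cap V'$ lies in $A\cap V(0,s(z))=0$. So the orthogonal projection $Z\cap V'\to A'$ is a submersion. Its fibre $Y'$ is therefore a manifold without boundary, of dimension
$$\varphi_d(n-j)-\varphi_d(r+1-j)-\dim A'.$$
A nonempty compact manifold without boundary has nonzero mod 2 homology in its top dimension. Since $Y'$ is contractible, this dimension is zero. This proves (b).

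**(vi)** *Proof of (c) and (2).*

We may assume $f\ne0$. Let $h$ be the support of an element of $Y'$. Then $h\in Z\cap V'$, and $g-h$ is an idempotent of rank $r+1-j$. By (3) and (b),
$$A'\oplus V(1,g-h)=V'. \tag{4}$$

Let $x\in\mathcal A$ be such that $a=P(f)x$ is invertible in $V(1,f)$. We claim that $a\in\bar\Omega$. By (J4) there is $\tau=\tau(w)$ with $\tau x\in a+V'$. Since $\tau$ fixes $V'$ pointwise, (4) gives $v\in A'$ with
$$\tau(x+v)\in a+V(1,g-h)\subset V(0,h).$$
The path $z_t=\tau((1-t)w)^*h$ lies in $\Omega_q$. It also lies in $D$, because these Frobenius transformations fix $R$ pointwise. By (ii), $\tau^*h\in Z$. In other words, the face $\tau^{-1}(\bar\Omega\cap h^\perp)$ meets $\mathcal A$.

The point $x+v$ belongs both to $\mathcal A$ and to the span of this face. By Proposition 1(b) it belongs to the face. Hence $a=P(f)\tau(x+v)\in\bar\Omega$, as claimed.

The point of $S\cap h^\perp$ is interior to the cone of $V(0,h)$, an algebra containing $f$. By (J1), its image under $P(f)$ is interior to the cone of $V(1,f)$. Thus the determinant of $V(1,f)$ does not vanish identically on the affine space $P(f)\mathcal A$, and invertible elements are dense there. By the claim, $P(f)\mathcal A\subset\bar\Omega$. Since $\bar\Omega$ contains no line, $P(f)\mathcal A$ is a single point $a$, interior to the cone of $V(1,f)$. This proves (c).

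If $j=r+1$, both sides of (2) have codimension $\varphi_d(r+1)$, so they are equal. $\diamond$

**Remark** For $n\ge r+2$, every $j\in\{0,\dots,r+1\}$ occurs in a counterexample. Take an idempotent $c$ of rank $r+1$ and an idempotent $c'\in V(1,c)$ of rank $r+1-j$. Put
$$\mathcal A=\{x:P(c)x=c+\langle e-c,x\rangle c'\}.$$
This subspace contains $c$ and has codimension $\varphi_d(r+1)$. For $x\in S$ the element $P(c)x$ has rank $r+1$, so $\operatorname{rank}x\ge r+1$. The cone $R$ is orthogonal to $c-c'$ and contains $(n-r-1)c'+e-c$. Hence $f=c-c'$ has rank $j$. The list of pairs $(j,\dim R)$ given by (a) and (b) is therefore exact.

For bounded sections, Theorem 2 restricts the faces that can contain all the low-rank points. We put $\dim\emptyset=-1$.

**Corollary 1** *Let $V$, $r$, $\mathcal A$ and $S$ be as in Theorem 2, with $S$ bounded. Let $\mathcal G\ne S$ be a face of $S$, possibly empty, whose support $g$ has rank $n-j$. Then $S\setminus\mathcal G$ contains a point of rank at most $r$, unless*
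$$j\le r+1,\qquad \dim\mathcal G=\varphi_d(n-j)-\varphi_d(r+1-j)-1,$$
*and $P(e-g)S$ lies in a single ray.*

**Proof** If $0\in\mathcal A$, then $S=\{0\}$ and the assertion is clear. Otherwise let $U$ be the linear span of $\mathcal A$. Since $S$ is bounded, $U\cap\bar\Omega$ is the cone generated by $S$. Also $\mathcal G=S\cap V(1,g)$. The affine subspace
$$\mathcal A_1=\{x\in U:\langle e-g,x\rangle=1\}$$
has the same codimension as $\mathcal A$. The set $\bar\Omega\cap\mathcal A_1$ is nonempty and consists of positive multiples of points of $S\setminus\mathcal G$. Its recession cone is generated by $\mathcal G$, so it has support $g$ and dimension $\dim\mathcal G+1$. Apply Theorem 2 to $\mathcal A_1$. $\diamond$

**Remark** Theorem 1 is the case $\mathcal G=\emptyset$.

We turn to other convex sets. For a subspace $T$ of an isotropy representation, let $V^T$ be the sum of those $V_i$, $i\ge1$, that are not contained in $T$. We call $T$ *exceptional* if $T\cap V^T=0$.

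**Theorem 3** *Let $C$ be a closed convex $K$-invariant set in an isotropy representation. Suppose that $\operatorname{codim}\mathcal A=m$ and that $S=C\cap\mathcal A$ is nonempty and bounded. Then either $S$ meets a face of $C$ of dimension less than $m$, or every extreme point of $S$ is relatively interior to an $m$-dimensional face $\mathcal F$ with $T_{\mathcal F}$ exceptional.*

*The first alternative holds if $\Sigma$ is irreducible and $\dim V_0<m<\dim V_1$. In particular, it holds in a simple Euclidean Jordan algebra whenever $2\le m\le\dim V-2$.*

**Proof** Suppose that the first alternative fails. By Proposition 1, any extreme point of $S$ is relatively interior to a face $\mathcal F$ of dimension $m$. The set
$$\{k\in K:k\mathcal F\cap\mathcal A\ne\emptyset\}$$
is nonempty. It is open by Proposition 1(b), and closed because $S$ is compact and $\mathcal F$ is closed. Hence it equals $K$, and $A\oplus kT_{\mathcal F}=V$ for all $k\in K$. By Proposition 2, the first assertion reduces to the following lemma, proved below.

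**Lemma 1** *If $T=T(\mathfrak u)$ and $A\oplus kT=V$ for all $k\in K$, then $T$ is exceptional.*

If $\Sigma$ is irreducible, an exceptional subspace either contains $V_1$ or meets it trivially. Its dimension is then at least $\dim V_1$ or at most $\dim V_0$. In a simple Jordan algebra $V_0=\mathbf Re$. This gives the remaining assertions. $\diamond$

**Proof of Lemma 1** We use the notation of (1).

**(i)** *The roots in $\mathfrak t$ are orthogonal to all other roots.*

Suppose that $\beta\in\Sigma\setminus\mathfrak t$ is not orthogonal to $\gamma\in\Sigma\cap\mathfrak t$. Let $u\ne0$ be the orthogonal projection of $\beta$ to $\mathfrak u$. Put
$$\mathfrak u'=\mathfrak u\cap u^\perp,\qquad \mathfrak t'=\mathfrak t\oplus\mathbf Ru,\qquad T'=T(\mathfrak u'),\qquad \mathcal O=K_{\mathfrak u'}u .$$
The space $T'$ is $K_{\mathfrak u'}$-invariant and contains $\mathcal O$. A root in $\mathfrak t'$ belongs to $\mathfrak t$ exactly when it is orthogonal to $u$. Hence (1) and (L1) give orthogonal decompositions
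$$T'=kT\oplus\mathbf Rku\oplus T_{ku}\mathcal O,\qquad k\in K_{\mathfrak u'} .$$

Put $A'=A\cap T'$. By hypothesis $A'\oplus kT=T'$ for these $k$. So the orthogonal projection $\sigma:T'\to A'$ maps $\mathbf Ry\oplus T_y\mathcal O$ isomorphically onto $A'$ for every $y\in\mathcal O$. Therefore
$$y\mapsto\sigma(y)/\|\sigma(y)\|$$
is a local diffeomorphism from $\mathcal O$ to the unit sphere of $A'$.

Let $\beta'$ be the reflection of $\beta$ in $\gamma^\perp$. The roots $\beta$ and $\beta'$ lie in $\mathfrak t'\setminus\mathfrak t$ and are not proportional. Hence $\dim\mathcal O\ge2$. Since $\mathcal O$ is compact and connected, our map is a covering of a simply connected sphere. Thus $\mathcal O$ is diffeomorphic to a sphere.

On the other hand, $u$ and its reflections in $\beta^\perp$ and $\beta'^\perp$ are three distinct points. By (L3), applied to $K_{\mathfrak u'}$, the mod 2 Betti numbers of $\mathcal O$ have sum at least three. This is a contradiction.

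**(ii)** By (i), $\Sigma\cap\mathfrak t$ is a union of irreducible components of $\Sigma$. The corresponding $V_i$ lie in $T$, and the remaining $V_i$, $i\ge1$, have sum $V^T$. By (1), the orthogonal projection of $T$ to $V^T$ lies in $\mathfrak a$. The projection $\bar T$ of $T$ to $(V^T)^\perp$ is the sum of a subspace of $V_0$ and the $V_i$ contained in $T$. It is therefore $K$-invariant.

Suppose that $T\cap V^T\ne0$. Then $\dim\bar T<\dim T=\dim A^\perp$, so some nonzero $a\in A^\perp$ is orthogonal to $\bar T$. The component $a'$ of $a$ in $V^T$ is conjugate to a vector in the span of $\Sigma$, and the $W$-average of such a vector is zero. By (L2), $ka'\perp\mathfrak a$ for some $k\in K$. Then $ka$ is orthogonal to both projections of $T$, and hence to $T$. Thus $a$ is orthogonal to $A+k^{-1}T=V$, a contradiction. $\diamond$

**Remark** This proof does not use Theorem 1, which is recovered by taking $C=\bar\Omega$ and $m=\varphi_d(r+1)$. In that case $\mathcal O$ is a projective space. The idea of comparing it with a sphere comes from [B2, F].

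Now let $V=J_1\oplus\dots\oplus J_l$ be a sum of simple ideals of ranks $n_i$ and degrees $d_i$, where we set $d_i=1$ if $n_i=1$. The smallest face of $\bar\Omega$ containing $x=(x_1,\dots,x_l)$ has dimension
$$\Phi(x)=\sum_{i=1}^l\varphi_{d_i}(\operatorname{rank}x_i).$$

**Theorem 4** *Let $1\le m<\dim V$. The following conditions are equivalent.*

*(a) Every nonempty bounded section $\bar\Omega\cap\mathcal A$ with $\operatorname{codim}\mathcal A=m$ contains a point $x$ with $\Phi(x)<m$.*

*(b) There is no representation*
$$m=\sum_{i\in E}\dim J_i+t,\qquad E\subset\{1,\dots,l\},\quad 1\le t\le l-|E|. \tag{5}$$

**Proof** Suppose that (5) holds. Divide the indices outside $E$ into $t$ nonempty groups. Require $x_i$ to be the unit of $J_i$ for $i\in E$, and require $\sum\operatorname{tr}x_i=1$ over each group. This defines a nonempty bounded section of codimension $m$ on which $\Phi\ge m$.

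Conversely, let $S$ be a nonempty bounded section of codimension $m$ on which $\Phi\ge m$, and let $x$ be an extreme point. By Theorem 3, $T=\bigoplus_iJ_i(1,s(x_i))$ is exceptional and has dimension $m$. If $2\le\operatorname{rank}x_i<n_i$, the traceless part of $J_i$ meets $T$ nontrivially without being contained in it, which is impossible. Hence $\operatorname{rank}x_i\in\{0,1,n_i\}$ for all $i$.

Let $E=\{i:\operatorname{rank}x_i=n_i\ge2\}$, and let $t$ be the number of components of rank one. This gives (5), unless $t=0$.

Suppose that $t=0$. Then $T=\bigoplus_{i\in E}J_i\ne V$. Choose a primitive idempotent $c$ in an ideal outside $E$. Since $A\oplus T=V$, there is $y\in T$ with $c+y\in A$. The points $x+\lambda(c+y)$ lie in $S$ for small $\lambda\ge0$. As $S$ is compact, there is a largest such $\lambda$, and for it $x+\lambda y$ is singular in $T$. Losing full rank in $J_i$, $i\in E$, lowers $\Phi$ by at least $1+d_i(n_i-1)\ge2$. The term $\lambda c$ raises it by one. We obtain a point of $S$ with $\Phi<m$, a contradiction. $\diamond$

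## 5 Some applications

The first application weakens the definiteness assumption in [F, Proposition 4].

**Proposition 3** *Let $V$ be simple, $r\ge1$ and $k\le\varphi_d(r+1)$. Suppose that the span $M$ of $a_1,\dots,a_k\in V$ contains an element of $\bar\Omega$ of rank at least $r+1$. Put $N(x)=(\langle a_i,x\rangle)_{i=1}^k$. Then*
$$N(\{x\in\bar\Omega:\operatorname{rank}x\le r\})=N(\bar\Omega)$$
*if and only if $M$ is not of the form $V(1,f)$ with $\operatorname{rank}f=r+1$.*

**Proof** Apply Theorem 2 to $\mathcal A=N^{-1}(b)$, where $b\in N(\bar\Omega)$. Since $R\perp M$, we have $j\ge r+1$. If the section has no point of rank at most $r$, then $\mathcal A$ has the form (2), and $M=A^\perp=V(1,f)$. Conversely, if $M=V(1,f)$, then $N(x)=N(f)$ means $P(f)x=f$. This forces $\operatorname{rank}x\ge r+1$. $\diamond$

The next two statements come from Theorem 3.

**Proposition 4** *Let $V$ be simple of rank $n$, and let $1\le r\le n-2$. If an affine subspace of codimension at most $\varphi_d(r+1)$ meets $C=\bar\Omega\cap(e-\bar\Omega)$, then it contains a point of $C$ with at most $r$ eigenvalues in $(0,1)$, counted with multiplicity.*

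**Proof** The smallest face of $C$ containing $x$ has direction space $V(1,s(x))\cap V(1,s(e-x))$. Its dimension is $\varphi_d(t)$, where $t$ is the number of eigenvalues in $(0,1)$. If the codimension is less than $\varphi_d(r+1)$, any extreme point of the section will do. Otherwise Theorem 3 applies, because $3\le\varphi_d(r+1)\le\dim V-3$. $\diamond$

**Proposition 5** *Let $1\le t<p\le q$ and $q\ge3$. Suppose that an affine space of real $p\times q$ matrices has codimension at most $(p-t)(q-t)$ and contains a matrix of operator norm at most one. Then it contains such a matrix with at least $t+1$ singular values equal to one.*

**Proof** These matrices form the isotropy representation of $\mathfrak{so}(p,q)$. Here $V_0=0$, $\Sigma$ is irreducible, and the unit ball of the operator norm is invariant. A matrix in the ball with at most $t$ unit singular values stays in the ball under all small changes of a $(p-t)\times(q-t)$ block in its singular bases. Its smallest face therefore has dimension at least $(p-t)(q-t)$. Conclude as in Proposition 4. $\diamond$

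## 6 Interpretation in terms of quadratic mappings

Let $\mathbf F$ be $\mathbf R$, $\mathbf C$ or $\mathbf H$, and let $d=\dim_{\mathbf R}\mathbf F$. The elements of rank at most one in the cone of $\operatorname{Herm}(n,\mathbf F)$ are the matrices $\xi\xi^*$. Proposition 3 with $r=1$ gives the following.

**Proposition 6** *Suppose that $d+2$ Hermitian forms on $\mathbf F^n$ have a positive semidefinite real linear combination of rank at least two. Then their joint range is a convex cone, unless they span the space of all Hermitian forms in two independent linear functions.*

**Remark** The exception cannot occur if the combination has rank at least three. Polyak [Pol] and [F] assume a positive definite combination and $n\ge3$. That assumption also makes the range closed, which we do not claim here.

We next consider inhomogeneous functions of a matrix variable $X\in\mathbf F^{p\times r}$:
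$$q_i(X)=\operatorname{Re}\operatorname{Tr}(X^*H_iX+2B_i^*X),\qquad H_i\in\operatorname{Herm}(p,\mathbf F),\quad B_i\in\mathbf F^{p\times r}.$$
In $V=\operatorname{Herm}(r+p,\mathbf F)$ put
$$c=\begin{bmatrix}I_r&0\\0&0\end{bmatrix},\qquad a_i=\begin{bmatrix}0&B_i^*\\B_i&H_i\end{bmatrix},\qquad Q=\{x\in\bar\Omega:P(c)x=c\},$$
and define $N$ as in Proposition 3.

**Proposition 7** *Let $k\le dr+1$. The joint range of $q_1,\dots,q_k$ equals the convex set $N(Q)$, except possibly when the real span of $H_1,\dots,H_k$ is a line generated by an indefinite matrix or by a matrix of rank one.*

**Proof** The elements of $Q$ of rank at most $r$ are
$$\begin{bmatrix}I_r&X^*\\X&XX^*\end{bmatrix},$$
and $N$ maps them to $(q_i(X))_{i=1}^k$. Suppose that $b\in N(Q)$ is not in the joint range. The subspace
$$\mathcal A=\{x:P(c)x=c,\ N(x)=b\}$$
has codimension at most $\varphi_d(r)+dr+1=\varphi_d(r+1)$. It meets $\bar\Omega$, but in no point of rank at most $r$.

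Apply Theorem 2. Since $R\subset V(0,c)$, we have $c\in V(1,f)$, and $j$ is $r$ or $r+1$. The dimension $\delta$ of the span of the $H_i$ is the codimension of $A\cap V(0,c)$ in $V(0,c)$.

If $j=r$, then $f=c$ and $R$ spans $A\cap V(0,c)$. Part (b) gives $\delta=\varphi_d(1)=1$. If $j=r+1$, then $A=\ker P(f)$ by (2). Since $P(f)V(0,c)=\mathbf R(f-c)$, again $\delta=1$.

Let $H$ generate the span. If $H$ is semidefinite, the orthogonality of $R$ to $\operatorname{diag}(0,H)$ gives $j\ge r+\operatorname{rank}H$. Hence $\operatorname{rank}H=1$. $\diamond$

**Remark** Both exceptions occur. Let $X_1$ and $X_2$ be two rows of $X$. Take the $dr$ real coordinates of $X_1$, together with either $\|X_1\|^2$ or $\|X_1\|^2-\|X_2\|^2$. The range is a paraboloid or the region below it, and neither is convex. Taking instead both $\|X_1\|^2$ and $\|X_2\|^2$ shows that $dr+1$ cannot be replaced by $dr+2$.

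**Remark** Over $\mathbf R$ and $\mathbf C$, Beck [Be] obtained convexity for $dr+1$ functions when $p\ge2$ and some combination of the $H_i$ is positive definite. For $\mathbf F=\mathbf R$ and $r=1$, convexity of the range of two functions is characterized in [FO, NCS]. Proposition 7 shows that, for every $r$ and over all three division algebras, it suffices that two of the $H_i$ be linearly independent. Under this condition the semidefinite relaxation of minimizing one $q_i$, subject to equalities or inequalities on at most $dr$ others, has the same value as the original problem. No strict feasibility is needed.

## 7 Concluding remarks

In the critical codimension $\varphi_d(r+1)$, the rank estimate can fail only when the recession cone has large rank and the one dimension allowed by that rank. Conditions (a)–(c) of Theorem 2 are necessary for failure, and we have classified the failing subspaces only for $j=r+1$. When the recession cone meets $\Omega$, the conditions hold automatically in this codimension. Counterexamples then exist, and the theorem does not distinguish them from the other sections. Theorems 3 and 4 are proved for bounded sections only. An analogue of Theorem 2 in their settings is not obtained here.
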